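\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\bm T}

\title[The approximation ratio of PAGTC]{Past-aware game-theoretic centrality:\\ the sharp approximation ratio for submodular objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The past-aware game-theoretic centrality (PAGTC) algorithm selects $r$ out of $n$ nodes one at a time, ranking the candidates by their average contribution to a random completion of the partial solution. Zigliotto proved that it attains a fraction $r/(2r-1)$ of the optimum of any monotone submodular objective. We strengthen this guarantee for the same algorithm and the same objectives. For $n\ge2r$ we prove the ratio
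\[
1-\frac{r-1}{2r-1}\Bigl(\frac{n-r+1}{n-r\ln2}\Bigr)^2,
\]
and we construct instances that match it up to $O(n^{-1/2})$, uniformly in $r$. For $r=n/2$, the limiting guarantee rises from $1/2$ to its exact value $0.7072\ldots$ A second bound covers larger budgets. As a consequence, on large instances PAGTC has a strictly better worst case than the greedy algorithm at every density $0.351\le r/n<1$.
\end{abstract}

\maketitle

\section{Introduction}

Placing facilities or sensors on a network often amounts to choosing $r$ of its $n$ nodes so as to maximize a monotone submodular function. The greedy algorithm attains a fraction $1-(1-1/r)^r$ of the optimum~\cite{NWF}, and polynomially many evaluations cannot guarantee a constant above $1-1/e$~\cite{NW}.

More can be said in terms of the \emph{density} $c=r/n$. The greedy guarantee improves once $c>1/2$~\cite{LM}. Filmus, Schwartz and Smal~\cite{FSS} derived the ratio $1-(1-c)^{1/c}$ from the measured continuous greedy method~\cite{FNS}, together with hardness results, and Feldman and Kuhnle~\cite{FK} closed the remaining gap. With polynomially many evaluations, the optimal ratio at constant density is
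\begin{equation}\label{e:threshold}
1-(1-c)^{1/c}\quad(c\le\tfrac12),\qquad
1-\frac{1-c}{1+2\sqrt{c(1-c)}}\quad(c\ge\tfrac12).
\end{equation}
The algorithms that reach it optimize a continuous relaxation and then round the result.

Zigliotto~\cite{Zig} proposed a discrete alternative to the greedy rule, built on the semivalues of cooperative game theory~\cite{DNW}. His \emph{past-aware game-theoretic centrality} (PAGTC) scores a candidate against the nodes already chosen together with a random set filling the rest of the budget. For facility location, the resulting algorithm is deterministic and has the same time complexity as the greedy one. To our knowledge, its only known guarantee is the ratio $r/(2r-1)$ of~\cite[Thm.~2]{Zig}. This lies below the greedy ratio, and it leaves open whether looking ahead can ever improve the worst case.

We determine the worst case of the PAGTC algorithm for all budgets $r\le n/2$, up to an error that vanishes as $n$ grows. For large $r$, the ratio is
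\[
1-\frac12\Bigl(\frac{1-c}{1-c\ln2}\Bigr)^2.
\]
We also prove a guarantee for $c>1/2$, which we do not claim to be tight. Together, these results show that PAGTC beats the greedy algorithm in the worst case when $c>0.3508\ldots$, and loses to it below that density. The advance concerns the guarantee of this algorithm. We do not exceed~\eqref{e:threshold}, which no polynomial-query method can do.

The main new ingredient is a potential that evaluates the random completions after deleting the non-optimal nodes selected so far (Lemma~\ref{l:potential}). It limits how long non-optimal nodes can keep high scores. As in the analysis of the greedy algorithm by Conforti and Cornu\'ejols~\cite{CC}, we then obtain a system of linear inequalities for each pattern of optimal and non-optimal choices, and we bound all these systems at once.

Section~\ref{s:pagtc} recalls the algorithm and introduces the potential. The guarantees are proved in Section~\ref{s:bounds}, and the matching instances are built in Section~\ref{s:instances}. Section~\ref{s:comparison} contains the comparison with the greedy algorithm, and Section~\ref{s:conclusions} lists open questions.

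\subsection{Notation}

Throughout, $V$ is a set of $n$ nodes, $1\le r<n$, and $f:2^V\to\mathbb R$ is monotone and submodular with $f(\varnothing)=0$. Thus the marginal contribution $f(v|T)=f(T\cup\{v\})-f(T)$ is nonnegative and nonincreasing in $T$. We write $T+v$ and $T-v$ for $T\cup\{v\}$ and $T\setminus\{v\}$, and we fix a maximizer $S^*$ of $f$ among the sets of size $r$.

Adding nodes one at a time gives the standard inequalities~\cite{NWF}
\begin{align}
f(S^*)&\le f(T)+\sum_{v\in S^*\setminus T}f(v|T),\label{e:up}\\
f(T)&\ge f(T\setminus R)+\sum_{v\in R}f(v|T-v)\qquad(R\subseteq T).\label{e:down}
\end{align}
We also use~\cite[Lemma~2.2]{FMV}: if a random set $C\subseteq\bm X\subseteq D$ contains each node of $D\setminus C$ with probability $q$, not necessarily independently, then
\begin{equation}\label{e:sample}
\E f(\bm X)\ge(1-q)f(C)+qf(D).
\end{equation}

\section{The PAGTC Algorithm}\label{s:pagtc}

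\subsection{Definition and basic relations}

\begin{definition}[\cite{Zig}]
The \emph{PAGTC algorithm} starts from $S_0=\varnothing$. At step $k=1,\dots,r$, let $\T_k$ be uniformly distributed among the supersets of $S_{k-1}$ of size $r-1$. Each node $v$ of $U_k=V\setminus S_{k-1}$ receives the score
\[
\phi_k(v)=\E\bigl[f(v|\T_k)\mid v\notin\T_k\bigr].
\]
The algorithm picks a node $u_k$ of maximum score and sets $S_k=S_{k-1}+u_k$. Its output is $S_r$.
\end{definition}

In the notation of~\cite{Zig}, $\phi_k(v)=\phi_f^{\delta_{r-1}}(v|S_{k-1})$. We set
\[
n_k=|U_k|=n-k+1,\qquad d=n-r+1,\qquad\alpha_k=d/n_k,\qquad p_k=\phi_k(u_k).
\]
A node $v\in U_k$ lies outside $\T_k$ with probability $\alpha_k$, so $\E f(v|\T_k)=\alpha_k\phi_k(v)$.

We split the candidates into optimal and non-optimal ones:
\begin{align*}
o_k&=|U_k\cap S^*|,& A_k&=\textstyle\sum_{v\in U_k\cap S^*}\phi_k(v),\\
\nu_k&=|U_k\setminus S^*|,& B_k&=\textstyle\sum_{v\in U_k\setminus S^*}\phi_k(v).
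\end{align*}
Step $k$ is a \emph{mistake} if $u_k\notin S^*$. We write $\chi_k=1$ in that case and $\chi_k=0$ otherwise. Our aim is to bound the \emph{loss} $\ell=f(S^*)-f(S_r)$, which we track through
\[
a_k=\frac{f(S^*)-\E f(\T_k)}{\alpha_k},\qquad
\bar a_k=a_k-p_k=\frac{f(S^*)-\E f(\T_k+u_k)}{\alpha_k}.
\]

Consecutive steps are linked by an identity valid for every set function $F$ and every $k<r$:
\begin{equation}\label{e:exchange}
\E F(\T_k+u_k)=\E F(\T_{k+1})+\frac1{n_k}\sum_{v\in U_{k+1}}\E F(v|\T_{k+1}).
\end{equation}
To see this, let $\bm v$ be uniform in $U_k$ and independent of $\T_{k+1}$. Both $\T_k+u_k$ and $\T_{k+1}+\bm v$ contain $S_k$, and their distributions are invariant under permutations of $U_{k+1}$. Both have size $r$ with probability $\alpha_k$ and size $r-1$ otherwise. They therefore have the same distribution.

The next lemma collects, in our notation, the relations underlying the proof of~\cite[Thm.~2]{Zig}.

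\begin{lemma}\label{l:basic}
For $1\le k\le r$ we have
\begin{gather}
a_k\le A_k\le o_kp_k,\qquad 0\le B_k\le\nu_kp_k,\label{e:choice}\\
n_k\bar a_{k-1}=(n_k+1)a_k-A_k-B_k\qquad(k\ge2),\label{e:step}\\
\ell\le\alpha_k\bar a_k.\label{e:monotone}
\end{gather}
\end{lemma}

\begin{proof}
Taking expectations in~\eqref{e:up} with $T=\T_k$ gives $a_k\le A_k$. The rest of~\eqref{e:choice} holds because $0\le\phi_k\le p_k$. With $F=f$, identity~\eqref{e:exchange} reads
\[
\alpha_k\bar a_k=\alpha_{k+1}\bigl(a_{k+1}-(A_{k+1}+B_{k+1})/n_k\bigr),
\]
which is~\eqref{e:step} at index $k+1$. Since $A_k+B_k\le(n_k+1)p_k$, it follows that $n_k\bar a_{k-1}\ge n_{k-1}\bar a_k$. Hence $\alpha_k\bar a_k$ is nonincreasing, and its last value is $\ell$.
\end{proof}

\subsection{A potential for the non-optimal nodes}

Split the past into $C_k=S_{k-1}\cap S^*$ and $M_k=S_{k-1}\setminus S^*$, and define
\[
f_k(T)=f(T\setminus M_k),\qquad L_k=f(S^*)-\E f_k(\T_k),
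\]
\[
Z_k=f(S^*)-f(C_k)-\frac{L_k}{\alpha_k},\qquad
\bar Z_k=Z_k-\chi_k\frac{r-k}{d}\,p_k.
\]
The potential $Z_k$ bounds the total score of the non-optimal candidates. It is also depleted by that score and by every mistake.

\begin{lemma}\label{l:potential}
For $1\le k\le r$ we have
\begin{align}
Z_k&\ge\frac{r-k}{d}B_k,\label{e:reserve}\\
\bar Z_{k-1}&\ge Z_k+\frac{B_k}{n_k}\qquad(k\ge2).\label{e:drain}
\end{align}
\end{lemma}

\begin{proof}
Note that $(1-\alpha_k)/\alpha_k=(r-k)/d$. We first show that
\begin{equation}\label{e:inside}
\E\bigl[\mathbf 1_{v\in\T_k}\,f(v|\T_k-v)\bigr]\ge(1-\alpha_k)\phi_k(v)\qquad(v\in U_k).
\end{equation}
For $k=r$ both sides vanish. Otherwise, condition on $v\in\T_k$ and add to $\T_k-v$ a uniform node of $V\setminus\T_k$. This cannot increase the marginal contribution of $v$, and the new set is distributed as $\T_k$ conditioned on $v\notin\T_k$.

Now apply~\eqref{e:down} to $T=\T_k\setminus M_k$ and $R=T\setminus S^*$. Submodularity, \eqref{e:inside} and~\eqref{e:sample} give
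\begin{align*}
\E f_k(\T_k)&\ge\E f(\T_k\cap S^*)+(1-\alpha_k)B_k\\
&\ge\alpha_kf(C_k)+(1-\alpha_k)\bigl(f(S^*)+B_k\bigr),
\end{align*}
which rearranges to~\eqref{e:reserve}.

To prove~\eqref{e:drain} at index $k+1$, use~\eqref{e:exchange} with $F=f_{k+1}$. By~\eqref{e:up}, applied to $\T_{k+1}\setminus M_{k+1}$, the optimal nodes contribute at least $L_{k+1}$ to the sum. By submodularity, the others contribute at least $\alpha_{k+1}B_{k+1}$. Since $1-1/n_k=\alpha_k/\alpha_{k+1}$, we obtain
\begin{equation}\label{e:deleted}
\frac{f(S^*)-\E f_{k+1}(\T_k+u_k)}{\alpha_k}\le\frac{L_{k+1}}{\alpha_{k+1}}-\frac{B_{k+1}}{n_{k+1}}.
\end{equation}

If $u_k\in S^*$, then $f_{k+1}=f_k$ and $\E f_k(u_k|\T_k)\le\alpha_kf(u_k|C_k)$. The left side of~\eqref{e:deleted} is then at least
\[
L_k/\alpha_k+f(C_k)-f(C_{k+1}).
\]
If $u_k\notin S^*$, then $C_{k+1}=C_k$ and $f_{k+1}(\T_k+u_k)=f_k(\T_k-u_k)$. By submodularity and~\eqref{e:inside}, the left side is at least
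\[
L_k/\alpha_k+p_k(r-k)/d.
\]
In both cases, \eqref{e:deleted} yields $\bar Z_k\ge Z_{k+1}+B_{k+1}/n_{k+1}$.
\end{proof}

We define $\bar a_0$ and $\bar Z_0$ by requiring equality in~\eqref{e:step} and~\eqref{e:drain} at $k=1$. Since $Z_1=f(S^*)-a_1$ and $a_1\le A_1$,
\begin{equation}\label{e:start}
\bar a_0+\bar Z_0=f(S^*)+(a_1-A_1)/n\le f(S^*).
\end{equation}

\section{Optimality Bounds}\label{s:bounds}

All the bounds below are trivial when $\ell=0$, so in the proofs we assume $\ell>0$. Then~\eqref{e:choice} and~\eqref{e:monotone} give
\begin{equation}\label{e:plower}
0<\bar a_k\le(o_k-1)p_k.
\end{equation}
In particular, $o_k\ge2$ for all $k\le r$, and $r\ge2$.

\subsection{A certificate for each pattern of mistakes}

Starting from $\lambda_0=1$ and $K_0=r/d$, define
\begin{equation}\label{e:rec}
K_k=K_{k-1}-\frac{K_{k-1}+\lambda_{k-1}}{n_k},\qquad
\lambda_k=\frac{o_k\lambda_{k-1}+\gamma_k}{o_k-1},
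\end{equation}
where $\gamma_k=\chi_kK_k$ if $K_k>0$ and $\gamma_k=\nu_kK_k$ otherwise. The recursion stops at the first index $j$ with $K_j\le0$. These numbers depend on $f$ only through the pattern $(\chi_k)$.

\begin{lemma}\label{l:certificate}
The recursion stops at some $j\le r$, and $f(S^*)\ge n_j\lambda_j\,\ell/d$.
\end{lemma}

\begin{proof}
For $k<r$ with $K_k>0$, put $\mu_k=dK_k/(r-k)$, so that $\mu_0=1$. Suppose that $k\le r$ and $0<\mu_{k-1}\le1\le\lambda_{k-1}$. The identity $(r-k+1)(n_k-1)=(r-k)n_k+d-1$ gives
\begin{equation}\label{e:mu}
K_k\le\frac{r-k}{d}\mu_{k-1}+\frac{\mu_{k-1}-\lambda_{k-1}}{n_k}\le\frac{r-k}{d}\mu_{k-1}.
\end{equation}
So if $K_k>0$, then $k<r$, $\mu_k\le\mu_{k-1}$ and $\lambda_k\ge\lambda_{k-1}$. By induction, $j\le r$ and~\eqref{e:mu} holds for all $k\le j$. Set $\mu_j=0$.

We claim that $\Psi_k=\lambda_k\bar a_k+\mu_k\bar Z_k$ is nonincreasing for $0\le k\le j$. Substitute~\eqref{e:step} and~\eqref{e:drain} into $\Psi_{k-1}$, bound $(\mu_{k-1}-\mu_k)Z_k$ by~\eqref{e:reserve}, and apply the first inequality of~\eqref{e:mu}. This gives
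\[
\Psi_{k-1}\ge\frac{\lambda_{k-1}}{n_k}\bigl((n_k+1)a_k-A_k\bigr)+\mu_kZ_k+\Bigl(K_k-\frac{r-k}{d}\mu_k\Bigr)B_k.
\]
For $k<j$, the last term vanishes and $\mu_kZ_k=\mu_k\bar Z_k+\gamma_kp_k$. For $k=j$, the last two terms add up to $K_jB_j\ge\gamma_jp_j$. Using $a_k=\bar a_k+p_k$ and $A_k\le o_kp_k$, we find in both cases
\[
\Psi_{k-1}\ge\frac{n_k+1}{n_k}\lambda_{k-1}\bar a_k+\Bigl(\frac{\nu_k+1}{n_k}\lambda_{k-1}+\gamma_k\Bigr)p_k+\mu_k\bar Z_k.
\]
The coefficient of $p_k$ is positive, also for $k=j$, because $K_j\ge-\lambda_{j-1}/n_j$. By~\eqref{e:plower} we may replace $p_k$ with $\bar a_k/(o_k-1)$. Since $(n_k+1)(o_k-1)+\nu_k+1=n_ko_k$, the resulting coefficient of $\bar a_k$ is $\lambda_k$. This proves the claim and shows that $\lambda_j>0$.

Finally, \eqref{e:start} and~\eqref{e:monotone} give $f(S^*)\ge\Psi_0\ge\Psi_j=\lambda_j\bar a_j\ge\lambda_j\ell/\alpha_j$.
\end{proof}

\subsection{Budgets up to half of the nodes}

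We can now prove the main result.

\begin{theorem}\label{t:main}
Let $f$ be monotone and submodular with $f(\varnothing)=0$, and let $n\ge2r$. Then the output of the PAGTC algorithm satisfies
\begin{equation}\label{e:main}
f(S_r)\ge\left[1-\frac{r-1}{2r-1}\Bigl(\frac{n-r+1}{n-r\ln2}\Bigr)^2\right]f(S^*).
\end{equation}
\end{theorem}

\begin{proof}
For $1\le k\le j$, define
\[
Y_k=K_{k-1}-K_k>0,\qquad x_k=\frac{K_k}{o_kY_k}>-\frac1{o_k}.
\]
From~\eqref{e:rec} we get $\lambda_{k-1}+K_k=(n_k-1)Y_k$. For $k<j$ we also have $\lambda_k+K_k=(n_k-1)Y_{k+1}$, and therefore
\begin{equation}\label{e:Y}
(o_k-1)Y_{k+1}=o_kY_k-(1-\chi_k)\frac{K_k}{n_k-1}.
\end{equation}

We check by induction that $K_k/Y_k\le r-k$. This holds for $k=1$, because $Y_1=(n+1)/(nd)\ge1/d$. If it holds for some $k<j$, then~\eqref{e:Y} gives $Y_{k+1}\ge Y_k$, so $K_{k+1}/Y_{k+1}=K_k/Y_{k+1}-1\le r-k-1$. As $r-k<o_k\le r$ and $n\ge2r$, we deduce
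\begin{equation}\label{e:region}
x_k<1,\qquad n_k-1\ge o_k(1+x_k).
\end{equation}

Next, introduce
\begin{gather*}
Q_k=Y_k+\frac{K_{k-1}}{o_k-1}=\frac{o_kY_k(1+x_k)}{o_k-1},\\
w_k=n_k-\tfrac23-\bigl(o_k-\tfrac12\bigr)\ln(1+x_k).
\end{gather*}
Both are positive, the second by~\eqref{e:region}. We will prove that
\begin{equation}\label{e:chain}
\frac{2r-1}{r-1}\cdot\frac{(n-r\ln2)^2}{d}\le Q_1w_1^2\le\dots\le Q_jw_j^2\le n_j\lambda_j.
\end{equation}
Together with Lemma~\ref{l:certificate}, this gives~\eqref{e:main}. We will use that, for $o\ge2$,
\begin{equation}\label{e:log}
1\le\bigl(o-\tfrac12\bigr)\ln\frac{o}{o-1}=\sum_{i\ge0}\frac{(2o-1)^{-2i}}{2i+1}\le\tfrac32\ln2<\tfrac{25}{24}.
\end{equation}

\emph{The first term.} We have $Q_1\ge\frac1d\bigl(1+\frac r{r-1}\bigr)$ and $1+x_1\le2-\frac1r$. Since $r\ge2$,
\[
w_1\ge n-\tfrac23-\bigl(r-\tfrac12\bigr)\bigl(\ln2-\tfrac1{2r}\bigr)
\ge n-r\ln2+\tfrac{\ln2}2+\tfrac38-\tfrac23>n-r\ln2.
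\]

\emph{A mistake at step $k<j$.} Here $o_{k+1}=o_k=o$ and $Y_{k+1}=\frac o{o-1}Y_k$. Hence $Q_{k+1}=Q_k$ and $1+x_{k+1}=\frac{o-1}o(1+x_k)$. By~\eqref{e:log}, $w_{k+1}\ge w_k$.

\emph{An optimal node at step $k<j$.} Write $o=o_k$ and $x=x_k\in(0,1)$. Since $o_{k+1}=o-1\ge2$, we have $o\ge3$. Put
\[
\zeta=\frac x{1+x}<\frac12,\qquad b=\frac1{o-2}\le1,\qquad y=\frac x{n_k-1},\qquad\Delta=\zeta b+\frac{\zeta^2}2.
\]
Note that $ob=1+2b$, and that $y\le\zeta/o$ by~\eqref{e:region}. From~\eqref{e:Y},
\[
Y_{k+1}=\frac{oY_k}{o-1}(1-y),\qquad Q_{k+1}=\frac{oY_k}{o-1}\bigl(1-y+x(1+b)\bigr).
\]
Consequently,
\begin{gather}
Q_{k+1}/Q_k=1+\zeta b-(1-\zeta)y\ge1+2\Delta/o,\label{e:Qgain}\\
1+x_{k+1}=\frac{o-2}{o-1}(1+x)\Bigl(1+\zeta\,\frac{b+y}{1-y}\Bigr).\label{e:xnext}
\end{gather}
Moreover,
\[
\bigl(o-\tfrac32\bigr)\frac{b+y}{1-y}\le\frac{o-3/2}{o-1/2}(ob+\zeta)\le\frac{o-1}{o}(ob+\zeta)\le1+b+\zeta.
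\]
Take logarithms in~\eqref{e:xnext}, and use~\eqref{e:log} at $o-1$ together with $\ln(1+x)=-\ln(1-\zeta)\ge\zeta+\zeta^2/2$. We obtain
\[
w_k-w_{k+1}\le\zeta(1+b+\zeta)-\ln(1+x)\le\Delta.
\]

It remains to see that the gain~\eqref{e:Qgain} offsets this decrease. We have $x-\ln(1+x)=\sum_{i\ge2}(1-1/i)\zeta^i\ge\zeta^2/2$, so~\eqref{e:region} gives
\begin{align*}
w_k&\ge o+\tfrac13+o\bigl(x-\ln(1+x)\bigr)+\tfrac12\ln(1+x)\\
&\ge o+\tfrac13+\tfrac32\zeta^2+\tfrac12\zeta\ \ge\ o+\tfrac32\Delta.
\end{align*}
The last step uses $b\le1$ and $\frac13-\zeta+\frac34\zeta^2=\frac34(\zeta-\frac23)^2\ge0$. Thus $w=w_k-\Delta$ satisfies $w_{k+1}\ge w\ge o+\Delta/2$, and
\[
\Bigl(1+\frac{2\Delta}o\Bigr)w^2-(w+\Delta)^2=\frac\Delta o\bigl(2w(w-o)-o\Delta\bigr)\ge0.
\]
With~\eqref{e:Qgain}, this proves $Q_{k+1}w_{k+1}^2\ge Q_kw_k^2$.

\emph{The last term.} Write $m=n_j\ge d\ge3$, $o=o_j$ and $K_j=-tY_j$, where $0\le t<1$. Then
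\[
(o-1)\lambda_j=o\lambda_{j-1}+(m-o)K_j=Y_j\bigl(m(o-t)+o(2t-1)\bigr),
\]
while $(o-1)Q_j=Y_j(o-t)$. Hence
\[
\frac{m\lambda_j}{Q_j}=m^2+m\Bigl(2t-1+\frac{t(2t-1)}{o-t}\Bigr)\ge m^2+m\bigl(2t-\tfrac{13}{12}\bigr).
\]
Indeed, the fraction is negative only for $t<\frac12$, where its numerator is at least $-\frac18$ and its denominator at least $\frac32$.

On the other hand, $w_j=m-\frac23+t'$ with $t'=-(o-\frac12)\ln(1-t/o)$. Convexity in $t$ and~\eqref{e:log} give $0\le t'\le\frac{25}{24}t$, so
\[
w_j^2\le m^2+m\bigl(2t-\tfrac54\bigr)+\tfrac49.
\]
Since $m/6\ge4/9$, we get $Q_jw_j^2\le m\lambda_j$. This completes the proof of~\eqref{e:chain}.
\end{proof}

\begin{remark}
The bound of~\cite{Zig} is~\eqref{e:main} without the squared factor, which is smaller than $1$ for every $r\ge4$. For $r=2,3$, and in fact for all $2\le r<n$, a strict improvement also follows directly from~\eqref{e:monotone} and~\eqref{e:plower}:
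\[
f(S_r)\ge\sum_{k=1}^rp_k\ge\sum_{k=1}^r\frac{n_k\ell}{d(r-1)}=\Bigl(\frac r{r-1}+\frac r{2d}\Bigr)\ell.
\]
\end{remark}

\subsection{Larger budgets}

A coarser estimate of the same certificate works at every density.

\begin{theorem}\label{t:dense}
Let $f$ be monotone and submodular with $f(\varnothing)=0$. For any $1\le r<n$, set $c=r/n$ and $G(c)=c+\sqrt{1-c^2}+\frac34c(1-c)$. Then
\[
f(S_r)\ge\left[1-\Bigl(1+\frac1{n-r}\Bigr)^2\,\frac{1-c}{G(c)}\right]f(S^*).
\]
\end{theorem}

\begin{proof}
Let $N=n-r$ and $\Lambda_k=(n-k)\lambda_k$. Put $\theta_k=K_k/(n-k)$ for $k<j$, and $\theta_j=0$. Thus $\Lambda_0=n$ and $\theta_0=r/(nd)$. For $1\le k\le j$, the recursion~\eqref{e:rec} gives
\begin{gather*}
K_k=(n_k-1)\theta_{k-1}-\lambda_{k-1}/n_k,\\
(o_k-1)(\Lambda_k-\Lambda_{k-1})=\nu_k\lambda_{k-1}+(n_k-1)\gamma_k.
\end{gather*}
For $k<j$, the first identity says that $\lambda_{k-1}=n_k(n_k-1)(\theta_{k-1}-\theta_k)$. For $k=j$, we substitute it into $\gamma_j=\nu_jK_j$. In both cases, the right side of the second identity is at least $(n_k-1)^2[\nu_k(\theta_{k-1}-\theta_k)+\chi_k\theta_k]$. Since $o_k-1=n_k-1-\nu_k$, we have $(n_k-1)^2\ge(o_k-1)(n_k-1+\nu_k)$. Therefore
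\[
\Lambda_k-\Lambda_{k-1}\ge(n_k-1+\nu_k)\bigl[\nu_k(\theta_{k-1}-\theta_k)+\chi_k\theta_k\bigr]\ge0.
\]
Summing over $k$ and writing each $\theta_i$ as a telescoping sum, we get
\[
\Lambda_j\ge n+\sum_{k=1}^j(\theta_{k-1}-\theta_k)\,\Xi_k,\qquad
\Xi_k=\nu_k(n_k-1+\nu_k)+\sum_{i<k}\chi_i(n_i-1+\nu_i).
\]

There are $q=N-\nu_k$ mistakes before step $k$. If the $l$-th most recent one occurs at step $i$, then $n_i\ge n_k+l$ and $\nu_i=\nu_k+l$. Hence
\[
\Xi_k\ge N(n_k-1+N-q)+q^2\ge N(n_k-1)+\tfrac34N^2.
\]

For $i<j$, the bound $\Lambda_{i-1}\ge n$ gives
\[
\theta_{i-1}-\theta_i\ge n/n_i^3\ge\tfrac n2\bigl(n_i^{-2}-(n_i+1)^{-2}\bigr).
\]
Summing over $i<k$ shows that $n_k+1\ge n(1+2n\xi)^{-1/2}$ whenever $\xi\ge\theta_0-\theta_{k-1}$. It follows that
\begin{align*}
\sum_{k=1}^j(\theta_{k-1}-\theta_k)(n_k+1)&\ge\int_0^{\theta_0}\frac{n\,\mathrm d\xi}{\sqrt{1+2n\xi}}\\
&=\sqrt{1+2r/d}-1\ge\frac Nd\bigl(\sqrt{1+2r/N}-1\bigr),
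\end{align*}
where the last step uses concavity. Combining these estimates,
\[
\Lambda_j\ge n-\frac{2Nr}{nd}+\frac Nd\Bigl(\sqrt{n^2-r^2}-N+\frac{3Nr}{4n}\Bigr)\ge\frac Nd\,n\,G(c),
\]
because $2Nr\le n^2$ and $n-n/d=nN/d$. By Lemma~\ref{l:certificate}, $\ell\le d\,f(S^*)/\Lambda_j$, which is the claim.
\end{proof}

\begin{remark}\label{r:sampling}
Exact scores are not needed. Suppose that each selected node has a score within $\xi$ of the maximum. Add to $f$ the modular function with weight $(r-k+1)\xi$ on $u_k$ and zero outside $S_r$. The run is exact for the new objective, so both theorems hold for $f$ up to an additive error $r^2\xi$. All marginal contributions lie in $[0,f(S^*)]$. By Hoeffding's inequality, $O(r^4\varepsilon^{-2}\log n)$ samples per score therefore preserve both ratios up to $\varepsilon$, with high probability.
\end{remark}

\section{Worst-Case Instances}\label{s:instances}

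Let $\varrho(n,r)$ be the infimum of $f(S_r)/f(S^*)$ over all nonzero monotone submodular $f$ on $n$ nodes with $f(\varnothing)=0$, and over all ways of breaking ties. We now show that Theorem~\ref{t:main} is sharp. The instances have the product form familiar from oracle lower bounds~\cite{NW,Von}. Their weights are tuned so that, at every step, one non-optimal node narrowly outscores the optimal ones.

\begin{theorem}\label{t:tight}
Uniformly for $2\le r\le n/2$, with $c=r/n$,
\[
\varrho(n,r)=1-\frac{r-1}{2r-1}\Bigl(\frac{1-c}{1-c\ln2}\Bigr)^2+O(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{t:main} gives the lower bound. For the upper bound, all implicit constants are absolute. Set
\[
\tau=\ln2,\qquad\alpha(t)=\frac{1-c}{1-ct},\qquad\sigma=\alpha(\tau)\in\bigl(\tfrac34,1\bigr),\qquad\kappa=\frac{2c}{1-c\tau}\le4c,
\]
and define
\[
h(t)=\kappa\max\{2e^{-t}-1,0\},\quad H(t)=\int_t^1h,\quad
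\psi(y)=\begin{cases}2\sigma-y&y\le\sigma,\\ \sigma^2/y&y\ge\sigma.\end{cases}
\]
The function $\psi$ is convex and strictly decreasing, $|\psi'|\le1$, and $\psi'$ is $3$-Lipschitz. With $\bar y(t)=\alpha(t)(1-H(t))$, we have
\begin{equation}\label{e:balance}
\psi(\bar y(t))=\alpha(t)\bigl(1+h(t)\bigr)\bigl|\psi'(\bar y(t))\bigr|\qquad(0\le t\le1).
\end{equation}
For $t\ge\tau$ this is immediate, since $h(t)=H(t)=0$ and $\alpha(t)\ge\sigma$. For $t\le\tau$ we have $\bar y(t)\le\sigma$, and~\eqref{e:balance} follows from
\[
2+h(t)-H(t)=2+\kappa(\tau-t)=2\sigma/\alpha(t).
\]

\emph{The objective.} Let $V$ consist of a set $O$ of $r$ nodes and of further nodes $v_1,\dots,v_{n-r}$. Put $t_i=(i-1)/r$ and $h_i=h(t_i)$, so that $h_i=0$ for $i>r$. Define
\begin{gather*}
m(T)=\frac{|O\setminus T|}r,\qquad y(T)=\frac1r\Bigl(|T\setminus O|-\sum_{v_i\notin T}h_i\Bigr),\\
g(T)=\max\Bigl\{\psi(y(T))-\frac1r,\,0\Bigr\},\qquad
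f(T)=g(\varnothing)-m(T)g(T)+\eta\,\frac{|T\setminus O|}r,
\end{gather*}
where $\eta>0$ is chosen below. Then $f(\varnothing)=0$. For $u\in O\setminus T$ and $v_i\notin T$,
\[
f(u|T)=\frac{g(T)}r,\qquad f(v_i|T)=m(T)\bigl(g(T)-g(T+v_i)\bigr)+\frac\eta r.
\]
Since $g$ is a convex nonincreasing function of the nondecreasing modular function $y$, both expressions are nonnegative and nonincreasing in $T$. So $f$ is monotone and submodular. If $|T|\le r$, then $\psi(y(T))\ge\psi(1)=\sigma^2>1/r$, and the truncation in $g$ is inactive.

\emph{The run.} Suppose that $S_{k-1}=\{v_1,\dots,v_{k-1}\}$. We show that $v_k$ has maximum score.

For $i>k$, swapping $v_k$ and $v_i$ maps the distribution of $\T_k+v_k$ to that of $\T_k+v_i$. As $h_k\ge h_i$, the swap does not increase $f$ on sets containing $v_k$. Thus $\phi_k(v_k)\ge\phi_k(v_i)$.

To compare $v_k$ with the nodes of $O$, condition on any one node of $U_k$ lying outside $\T_k$. Every other node of $U_k$ then belongs to $\T_k$ with probability
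\[
q=\frac{r-k}{n-k}=1-\alpha(t_k)+O(1/n),\qquad q\le c,
\]
and these events have nonpositive pairwise covariances. Hence $m(\T_k)$ and $\frac1r\sum_{v_i\notin\T_k}h_i$ have variance $O(q/r)=O(1/n)$. Since $h$ is nonincreasing, $\frac1r\sum_{i\ge k}h_i$ differs from $H(t_k)$ by at most $\kappa/r\le4/n$. The two means are therefore $\alpha(t_k)$ and $\alpha(t_k)H(t_k)$, up to $O(1/n)$. Finally, $|\T_k\setminus O|=r\,m(\T_k)-1$. Under the conditioning, we conclude that
\[
\E\bigl|m(\T_k)-\alpha(t_k)\bigr|+\E\bigl|y(\T_k)+\tfrac1r-\bar y(t_k)\bigr|=O(n^{-1/2}).
\]

For $u\in O$, the bound $|\psi'|\le1$ now gives
\[
r\phi_k(u)\le\E\bigl[\psi\bigl(y(\T_k)+\tfrac1r\bigr)\bigm|u\notin\T_k\bigr]=\psi(\bar y(t_k))+O(n^{-1/2}).
\]
For $v_k$, convexity of $\psi$, the bound $h_k/r\le4/n$ and~\eqref{e:balance} give
\begin{align*}
r\phi_k(v_k)&\ge\eta+(1+h_k)\,\E\Bigl[m(\T_k)\,\bigl|\psi'\bigl(y(\T_k)+\tfrac{1+h_k}r\bigr)\bigr|\Bigm|v_k\notin\T_k\Bigr]\\
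&=\eta+\psi(\bar y(t_k))+O(n^{-1/2}).
\end{align*}
The error terms do not depend on $\eta$. Taking $\eta$ to be a large enough constant multiple of $n^{-1/2}$, we get $\phi_k(v_k)>\phi_k(u)$ for all $u\in O$. The algorithm can thus return $S_r=\{v_1,\dots,v_r\}$.

\emph{The ratio.} We have $m(S_r)=y(S_r)=1$, so $f(O)-f(S_r)=\sigma^2-1/r-\eta$. Since $2\sigma+H(0)=2\sigma+\kappa(1-\tau)=2$, we also have $f(O)=g(\varnothing)=2-1/r+O(1/n)$. Therefore
\[
\varrho(n,r)\le1-\frac{r\sigma^2-1}{2r-1}+O(n^{-1/2})=1-\frac{r-1}{2r-1}\sigma^2+O(n^{-1/2}),
\]
because $(1-\sigma^2)/r=O(c/r)=O(1/n)$.
\end{proof}

\begin{remark}
The swap argument gives a strict inequality when $h_k>h_i$. Ties thus occur only between interchangeable nodes, and no tie-breaking rule avoids these instances. For fixed $r$, the theorem gives $\varrho(n,r)\to r/(2r-1)$ as $n\to\infty$. Any improvement of~\cite[Thm.~2]{Zig} for this algorithm and these objectives must therefore depend on $n$.
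\end{remark}

\section{Comparison with the Greedy Algorithm}\label{s:comparison}

\begin{corollary}
Let $n\to\infty$ with $r/n\to c\in(0,1)$, and set
\[
c_0=\frac{1-\sqrt{2/e}}{1-\sqrt{2/e}\,\ln2}=0.3508\ldots
\]
The worst-case ratio of PAGTC is eventually larger than that of the greedy algorithm if $c>c_0$, and eventually smaller if $c<c_0$.
\end{corollary}

\begin{proof}
Fix a set $O$ of $r$ nodes and consider the standard monotone submodular function
\[
f(T)=1-\frac{|O\setminus T|}r\Bigl(1-\frac1r\Bigr)^{|T\setminus O|}.
\]
As long as $T\cap O=\varnothing$, all remaining nodes have the same marginal contribution. The greedy algorithm may thus begin with $\min\{r,n-r\}$ nodes outside $O$. Its ratio then tends to $1-se^{-s}$, where $s=\min\{1,(1-c)/c\}$; compare~\cite{NWF,LM}.

For $c<1/2$ this equals the greedy guarantee $1-1/e$. The limit in Theorem~\ref{t:tight} is increasing in $c$ and takes this value at $c_0$. For $c\ge1/2$ we have $1/c=1+s$ with $0<s\le1$, and
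\[
G(c)\ge c\bigl(1+\sqrt{s^2+2s}\bigr)\ge c(1+\sqrt3\,s)>c\bigl(1+(e-1)s\bigr)\ge ce^s.
\]
Hence $(1-c)/G(c)<se^{-s}$, and Theorem~\ref{t:dense} applies.
\end{proof}

Table~\ref{tab} lists some limiting values. As $c\to1$, the greedy ratio exceeds the guarantee $c$ of a random solution by only $O((1-c)^3)$. Theorem~\ref{t:dense} gives PAGTC an excess of at least $(\sqrt2-o(1))(1-c)^{3/2}$. This is the optimal order, since the excess in~\eqref{e:threshold} is $(2-o(1))(1-c)^{3/2}$.

\begin{table}[ht]
\centering
\caption{Ratios for $r\to\infty$ and $r/n\to c$, truncated to three decimals. The new values are tight for $c\le1/2$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$c$&$0.25$&$0.4$&$0.5$&$0.75$&$0.9$\\
\midrule
PAGTC, bound of~\cite{Zig}&0.500&0.500&0.500&0.500&0.500\\
PAGTC, this paper&0.588&0.655&0.707&$\ge0.838$&$\ge0.928$\\
Greedy~\cite{NWF,LM}&0.632&0.632&0.632&0.761&0.900\\
Polynomial-query optimum~\eqref{e:threshold}&0.683&0.721&0.750&0.866&0.937\\
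\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{s:conclusions}

For budgets up to half of the nodes, the worst-case ratio of the PAGTC algorithm is now known up to $O(n^{-1/2})$, and the constant $r/(2r-1)$ is its limit at density zero. Compared with the greedy rule, random completions worsen the worst case below density $0.3508\ldots$ and improve it above.

The exact ratio for $r>n/2$ remains open. In particular, we do not know whether the constant $\sqrt2$ near density one can be raised to the optimal value $2$. It would also be useful to find the worst case within facility-location objectives, and to learn how close other semivalues can come to~\eqref{e:threshold}.

\end{document}
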